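# Worst-Case Exponents of Monotone Divide-and-Conquer Programs: Computability and Complete Measure Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the true worst-case exponent of a non-deterministic recursive program can be found automatically. Existing methods synthesize bounds such as $\mathcal O(n^{1.6})$, but they do not guarantee that the bound is close to the truth. We give such a guarantee for *monotone divide-and-conquer programs*. These programs have polynomial local costs and logarithmic recursion depth, and the sizes of their arguments are bounded by linear inequalities with non-negative coefficients. They may have any number of mutually recursive functions and parameters, and may split, add, copy and rescale sizes. First, we prove that the worst-case cost is always $n^{\alpha+o(1)}$, and that $\alpha$ is computable to any precision. Second, we prove that max-min combinations of monomials with rational exponents are complete as measure functions: they certify $\mathcal O(n^r)$ for every $r>\alpha$. Finally, we show that a bound $\Theta(n^r\log^k n)$ need not exist, that $\alpha\le 1$ is undecidable, and that without monotonicity $\alpha$ cannot be approximated.

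## 1 Introduction

Divide-and-conquer algorithms often have running times with non-integral exponents. Chatterjee, Fu and Goharshady [5] showed that such bounds can be derived automatically by synthesizing *measure functions*, the analogue of ranking functions for recursion. They obtained $\mathcal O(n^{1.6})$ for Karatsuba's algorithm and $\mathcal O(n^{2.9})$ for Strassen's algorithm, and proposed to improve the exponent by binary search. Their method is sound, but a failure to prove $\mathcal O(n^r)$ says nothing about the program. The search may therefore stop far from the true exponent.

Guarantees of tightness are known in three more restricted settings.

1. *One parameter.* The Akra–Bazzi theorem [1] solves a single deterministic recurrence in one variable.
2. *Parameters that do not interact.* Eppstein [9] solves a single non-deterministic recurrence in several variables, where each call changes each variable by a fixed amount.
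3. *No recursion.* Tight polynomial bounds are computable for size-change systems [7] and for a class of loop programs [4].

These results leave two questions open for non-deterministic recursion with interacting parameters. Does the program have a well-defined exponent that an algorithm can find? And does some explicit family of measure functions always come arbitrarily close to it?

*Our Contributions.* We answer both questions for monotone divide-and-conquer programs (Definitions 1 and 2).

1. The worst-case cost on the input $(n^{t_1},\dots,n^{t_d})$, for positive rationals $t_i$, is $n^{\alpha+o(1)}$ for some real $\alpha$.
2. For every $r>\alpha$, the bound $\mathcal O(n^r)$ is certified by a measure function built from finitely many monomials with rational exponents using $\max$ and $\min$.
3. Given $\varepsilon>0$, an algorithm outputs such a certificate for $\mathcal O(n^r)$, together with a threshold beyond which the cost is at least $n^{r-\varepsilon}$.
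4. The error $n^{o(1)}$ cannot be replaced by logarithmic factors, exact comparison of $\alpha$ with $1$ is undecidable, and monotonicity cannot be dropped.

*Applicability.* The class contains the size recurrences of the four benchmarks of [5]. It also allows an adversary to choose how sizes are split, and it allows sizes to be added, permuted or increased. It excludes subtraction of parameters, upper-bound guards, addition of positive constants, return values, and recursion of linear depth as in Quicksort. Loops are represented by their polynomial cost. Our algorithm uses exhaustive search and real quantifier elimination, and we make no claim of efficiency.

*Key Novelty.* During an execution, the parameters can drift to different orders of magnitude and later interact again. A large execution therefore need not consist of copies of small ones. Our main tool is a *rescaling theorem* (Theorem 2). It turns any Lipschitz certificate that is valid at one large logarithmic scale into piecewise-linear certificates at all large scales. The existence of the exponent, its computability and completeness all follow from this construction.

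## 2 Monotone Recursive Programs

Logarithms are to base 2. Inequalities, roundings and logarithms of vectors are taken componentwise.

**Definition 1 (Monotone Programs).** A *monotone program* has finitely many function names $f$, each with an arity $d_f\ge1$, and finitely many rules

$$f(x)\ \to\ P(x);\ g_1(y_1);\ \dots;\ g_m(y_m)\qquad\text{where}\quad Ay+v\le Bx .$$

Here $m\ge0$, and $y$ is the concatenation of the argument vectors $y_1,\dots,y_m$. The *local cost* $P$ is a polynomial with non-negative integer coefficients. The entries of $A$, $B$ and $v$ are non-negative rationals, $A$ has no zero column, and $B$ has no zero row.

**Semantics.** All parameters are positive integers. A *call tree* of $f(x)$ is a finite tree with root $f(x)$ in which every node either stops or applies a rule, with arguments that satisfy its constraints. The cost of the tree is its number of nodes plus the sum of its local costs. The *worst-case cost* $T_f(x)$ is the supremum over all call trees of $f(x)$. Thus both the rule and the arguments are chosen demonically. Since $B\ge0$, the function $T_f$ is non-decreasing.

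**Definition 2 (Divide-and-Conquer Programs).** A program is a *divide-and-conquer program* if there is a constant $D$ such that, for all $f$ and $x$, every call tree of $f(x)$ has height at most $D(1+\log\max_i x_i)$.

An argument $\lfloor(x_1+x_2)/3\rfloor$ is expressed by $3y\le x_1+x_2$. A minimum is expressed by two constraints and a maximum by two rules. A guard $x_i\ge5$ is a constraint in which no argument occurs.

*Example 1.* Karatsuba's algorithm is the rule $f(n)\to n;\,f(y_1);f(y_2);f(y_3)$ with $2y_j\le n$. Strassen's algorithm has seven such calls and local cost $n^2$. Merge-Sort and the recursive part of Closest-Pair have linear local cost and two calls, with $y_1+y_2\le n$ and $3y_j\le2n$. An example with interacting parameters is

$$g(x,y)\to g(x_1,y_1);\ g(x_2,y_2)\quad\text{where}\quad 2x_1\le x+y,\ \ 2y_1\le y,\ \ 2x_2\le x,\ \ 2y_2\le x+y .$$

It is a divide-and-conquer program, because two nested calls multiply $x+y$ by at most $3/4$. ∎

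## 3 Measure Functions

The following is the notion of [5], stated for rules and over the reals.

**Definition 3 (Measure Functions).** A *measure function* is a family of maps $\mu_f:[1,\infty)^{d_f}\to[1,\infty)$ such that

$$\mu_f(x)\ \ge\ 1+P(x)+\sum_j\mu_{g_j}(y_j)$$

for every rule and all real $x,y\ge1$ that satisfy its constraints. It is *strict* if there is an integer $M\ge 1$ such that, for the same $x$ and $y$, also $\mu_f(x)\ge(1+1/M)\sum_j\mu_{g_j}(y_j)$. It is *monomial* if every $\mu_f$ has the form

$$\mu_f(x)=\max_i\ \min_j\ 2^{a_{ij}}\prod_l x_l^{\,w_{ijl}},\tag{1}$$

with finitely many terms, rational $a_{ij}$ and non-negative rational $w_{ijl}$.

By induction on call trees, $T_f\le\mu_f$ for every measure function. Functions of the form (1) are semialgebraic. Hence Tarski's theorem [15] decides whether a given family (1) is a measure function, and whether it is strict with a given $M$.

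For a vector $t$ of positive rationals, write $n^t=(\lceil n^{t_1}\rceil,\dots,\lceil n^{t_{d_f}}\rceil)$. Put $\deg_t\mu_f=\max_i\min_j\sum_l w_{ijl}t_l$. Then $\mu_f(n^t)=\Theta(n^{\deg_t\mu_f})$.

**Theorem 1 (Main Theorem).** *Consider a monotone divide-and-conquer program, a function name $f$, and a vector $t$ of $d_f$ positive rationals.*

1. *(Existence.) The limit $\alpha=\lim_{n\to\infty}\log T_f(n^t)/\log n$ exists and is finite.*
2. *(Completeness.) For every $r>\alpha$ there is a strict monomial measure function with $\deg_t\mu_f\le r$.*
3. *(Computability.) Given the program, $f$, $t$ and a rational $\varepsilon>0$, an algorithm computes a monomial measure function $\mu$ and an integer $n_0$ such that, with $r=\deg_t\mu_f$,*
$$n^{r-\varepsilon}\le T_f(n^t)\le\mu_f(n^t)=\mathcal O(n^r)\qquad\text{for all }n\ge n_0 .$$
*The algorithm does not need to be given the constant $D$.*

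## 4 The Rescaling Construction

**Overview.** The proof of Theorem 1 has five steps.

1. *Step 1* passes to logarithmic coordinates. Parameters become tokens on a line, and groups of tokens that are far apart can be moved independently. We then state the rescaling theorem, which is proved by induction on the number of independent groups.
2. *Step 2* treats configurations with a large gap. Splitting at the gap gives one more group, so the induction hypothesis applies.
3. *Step 3* treats certificates that depend linearly on the position of each group. It connects all scales by a moving average.
4. *Step 4* reduces general certificates to those of Step 3 by smoothing, and closes the induction.
5. *Step 5* applies the construction to a certificate obtained from the worst-case cost itself.

### 4.1 Step 1: From Programs to Token Systems

We may assume that all local costs are zero, since they can be simulated by auxiliary functions (Appendix A.1).

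**Exact Moves.** Give every function an extra parameter $x_0$, the *marker*. In each rule, delete the vector $v$ and require the marker of every callee to be at most each of $x_0,x_1,\dots,x_{d_f}$. Let all parameters range over the positive reals, and put $u_i=\log x_i$.

A *configuration* is a tuple $c=(f,u_0,\dots,u_{d_f})$. A solution of a modified rule is an *exact move* $c\to(c_1,\dots,c_m)$. A move remains exact if we increase $c$, or if we add the same number to all coordinates of $c,c_1,\dots,c_m$.

A configuration is *active* if $u_0\ge0$. The parent of an active configuration has only non-negative coordinates, so it is active too. For $\kappa\in[0,1]$, define

$$Z_\kappa(c)=\sup\ \sum_{\text{active nodes}}2^{\kappa\cdot\text{depth}},$$

where the supremum is over finite trees of exact moves with root $c$. Write $|c|_+=\max(0,u_1,\dots,u_{d_f})$. The next lemma is proved in Appendix A.2.

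**Lemma 1.** *From the program and $D$ one can compute an integer $D_1\ge 1$ with the following properties.*

*(a) In a tree of exact moves with root $c$, active nodes have depth at most $D_1(1+|c|_+)$.*

*(b) For real $x\ge1$ and $c=(f,0,\log x)$, we have $T_f(\lfloor x\rfloor)\le Z_0(c)\le T_f(\lceil D_1(1+|c|_+)\,x\rceil)$.*

**Definition 4 (Token Systems).** A *token system* has positive integer parameters $k,d,b,Q,\Delta,G$ with $G>2\Delta$. It has at most $Q$ *modes*. Each mode has at most $d$ *tokens*, coloured with $1,\dots,k$ so that every colour occurs. A *configuration* consists of a mode and a real position for each of its tokens. Its *clusters* are the connected components obtained by linking tokens of the same colour at distance at most $G$.

The system has a set of *moves* $c\to(c_1,\dots,c_m)$ with $m\le b$. The $c_j$ are called *children* of $c$. Two conditions must hold.

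- **Locality.** Every token of a child lies within $\Delta$ of a token of $c$ of the same colour. It is thereby attached to a unique cluster of $c$.
- **Sliding.** Translate each cluster of $c$, together with the tokens attached to it, by its own amount. If the clusters of each colour keep their order and remain more than $G$ apart, the result is again a move.

A sum of positive terms is dominated by its largest terms. Exact moves therefore satisfy these conditions up to a small error, as the next lemma states. It is proved in Appendix A.3.

**Lemma 2.** *For every rational $\eta\in(0,1]$ there is a one-colour token system on the configurations of the program, with computable parameters, such that:*

*(a) for every exact move $c\to(c_j)_j$ there is a move $c\to(c'_j)_j$ with $c_j'\ge c_j$;*

*(b) for every move $c\to(c_j)_j$, the move $c\to(c_j-\eta)_j$ is exact.*

**Notation.** For $z\in\mathbb R^k$, the configuration $c+z$ is obtained by adding $z_a$ to the tokens of colour $a$. Such translations preserve moves. The configuration $\lambda c$ is obtained by multiplying all positions by $\lambda$.

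Let $\|c\|$ be the largest absolute value of a position. Let $\rho(c)$, the *spread* of $c$, be the sum over all colours of the diameter of the tokens of that colour. By locality, every child $c'$ of $c$ satisfies

$$\|c'-z\|\le\|c-z\|+\Delta,\qquad \rho(c')\le\rho(c)+2d\Delta.\tag{2}$$

Both quantities can *decrease* by an arbitrary amount, since a child may abandon a cluster.

A *box* $J=\prod_aJ_a$ is a product of $k$ non-empty closed intervals. We write $c\in J$ if the tokens of each colour $a$ lie in $J_a$. The box $J^\varepsilon$ is obtained by extending each interval by $\varepsilon$ at both ends.

A function on configurations is *$K$-Lipschitz* if it is so on each mode, for the maximum norm. It is *semilinear* if its graph on each mode is first-order definable in $(\mathbb R,+,<,1)$. By quantifier elimination, this means that it is piecewise affine with finitely many rational pieces. It need not be continuous. A family $(U_S)$ is semilinear if it is so jointly in $c$ and $S$. Finite-valued infima over semilinear sets preserve semilinearity.

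**Definition 5 (Defect).** A function $U$ has *defect at most $e$ at $c$* if every move $c\to(c_1,\dots,c_m)$ satisfies $\sum_j2^{U(c_j)-U(c)}\le2^e$.

We use two principles repeatedly.

- **Averaging.** An average of functions with defect at most $e$ at $c$ has defect at most $e$ at $c$. This follows from convexity of $s\mapsto 2^s$.
- **Gluing.** Let $U=\inf_i(U_i+\varphi_i)$, where the admissible indices may depend on the configuration. Suppose that the infimum at $c$ is approached by indices $i$ with three properties: $U_i$ has defect at most $e$ at $c$; the index $i$ is admissible at every child $c'$; and $\varphi_i(c')\le\varphi_i(c)+e'$ for every child. Then $U$ has defect at most $e+e'$ at $c$. Indeed, each such $i$ gives $\sum_j2^{U(c_j)}\le2^{U_i(c)+\varphi_i(c)+e+e'}$.

For a function $V$ considered at scale $L$, define its dilation to scale $S$ by

$$V_S(c)=\frac SL\,V\Big(\frac LS\,c\Big).$$

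Dilation alone does not preserve the defect, because the moves are not dilated.

**Theorem 2 (Rescaling).** *From the parameters of a token system, an integer $K\ge1$ and a rational $\varepsilon\in(0,1]$, one can compute $L_0$ with the following property. Let $L\ge L_0$, let $|e|\le K$, and let $J\subseteq[-1,1]^k$ be a box. Let $V$ be $K$-Lipschitz, with defect at most $e$ on $LJ^\varepsilon$. Then there is a semilinear family $(U_S)$ such that, for all $S\ge L_0$:*

*(i) $|U_S-V_S|\le\varepsilon S$ on $\{\|c\|\le2S\}$;*

*(ii) $U_S$ has defect at most $e+\varepsilon$ on $SJ$.*

We call $\varepsilon$ the *tolerance*. The proof is by downward induction on $k$, for fixed $d$. For $k>d$ there are no modes, so there is nothing to prove. Throughout Steps 2–4 we assume the theorem for $k+1$ colours.

In these steps, "large" means above a threshold computed from the parameters, $K$ and $\varepsilon$. No threshold depends on $V$, $J$, $e$ or the set of moves.

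We first record a weak property that dilation does preserve.

**Lemma 3.** *Let $V$ be as in Theorem 2, and suppose that $dG(1/L+1/S)\le\varepsilon$. If $c\in SJ$ and $c'$ is a child of $c$, then*

$$V_S(c')\le V_S(c)+3KdG\,(1/L+1/S)\,S .$$

*Proof.* Let $\lambda=L/S$, and slide the move as follows. In each colour, put the lowest token at $\lambda$ times its position. Keep the gaps of length at most $G$ between consecutive tokens, and replace each gap $g>G$ by $\lambda g+G$. The resulting configuration $\hat c$ and child $\hat c'$ satisfy

$$\|\hat c-\lambda c\|\le dG(1+\lambda)\le\varepsilon L,\qquad \|\hat c'-\lambda c'\|\le(dG+\Delta)(1+\lambda).$$

Thus $\hat c\in LJ^\varepsilon$, so $V(\hat c')\le V(\hat c)+K$. The Lipschitz property gives $V(\lambda c')\le V(\lambda c)+3KdG(1+\lambda)$. Divide by $\lambda$. ∎

### 4.2 Step 2: Configurations of Large Spread

**Lemma 4.** *Theorem 2 holds for $k$ colours if (ii) is required only at those $c\in SJ$ with $\rho(c)\ge\varepsilon S$.*

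*Proof.* Put $w=\varepsilon/(4d)$, $\sigma=\varepsilon/(10d\Delta)$ and $\delta=\sigma w/16$.

*Splitting a colour.* For each colour $a$ we define a system with $k+1$ colours and at most $2^dQ$ modes. A new mode is an old mode together with a partition of its $a$-tokens into two non-empty colours $a^-$ and $a^+$. Call a configuration *separated* if all $a^+$-tokens exceed all $a^-$-tokens by more than $G$.

Take an old move from a separated configuration. Colour the tokens of the children like the clusters to which they are attached, and delete the children that lack $a^-$ or $a^+$. The new moves are all translates of these moves by vectors in $\mathbb R^{k+1}$.

Locality is preserved. So is sliding, because a new sliding becomes an old one after $a^+$ is translated far enough upwards. For the same reason, every new move from a separated configuration is an old move with some children deleted.

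For $\theta\in w\mathbb Z\cap[-1,1]$, let $J_{a,\theta}$ be obtained from $J$ by replacing $J_a$ with the two intervals

$$J_a\cap(-\infty,\theta-w/2]\quad\text{and}\quad J_a\cap[\theta+w/2,\infty).$$

We only consider pairs $(a,\theta)$ for which both are non-empty. For large $L$, all configurations in $LJ_{a,\theta}^\delta$ are separated, so $V$ has defect at most $e$ on them in the new system. The induction hypothesis, with tolerance $\delta$, gives a family $U^{a,\theta}_S$.

*Gluing.* Say that $(a,\theta)$ *cuts* $c$ if $c$ has $a$-tokens on both sides of $\theta S$ and none at $\theta S$. This determines a partition, so $U_S^{a,\theta}(c)$ is defined. Let $h_{a,\theta}(c)$ be the minimum of $wS$ and the distance from $\theta S$ to the $a$-tokens.

Choose a semilinear family $\bar V_S$ within $\delta S$ of $V_S$ on $\{\|c\|\le2S\}$. For instance, take $S$ times a rational step function of $c/S$. Define

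$$U_S(c)=\sigma\rho(c)+\min\Big\{\bar V_S(c),\ \min_{(a,\theta)\text{ cuts }c}\big(U^{a,\theta}_S(c)-\sigma h_{a,\theta}(c)\big)\Big\}.$$

Property (i) holds because $4d\sigma+\sigma w+\delta\le\varepsilon$.

Let $c\in SJ$ with $\rho(c)\ge\varepsilon S$, and let $S$ and $L$ be large. Two consecutive tokens of some colour are at least $4wS$ apart. Hence some cutting pair has $h_{a,\theta}(c)=wS$, and the minimum is at most $V_S(c)+\delta S-\sigma wS$. It is therefore attained by a pair with $h_{a,\theta}(c)\ge7wS/8$. For this pair, $c$ is separated and lies in $SJ_{a,\theta}$.

Consider a move from $c$. The children cut by $(a,\theta)$ form a move of the new system, and they satisfy $h_{a,\theta}(c')\ge h_{a,\theta}(c)-\Delta$. By (2), their contribution to $\sum2^{U_S(c')-U_S(c)}$ is at most

$$2^{e+\delta+\sigma(2d+1)\Delta}\le2^{e+\varepsilon/2}.$$

Every other child has abandoned one side of the gap, so $\rho(c')\le\rho(c)-7wS/4+2d\Delta$. Using the term $\bar V_S(c')$ and Lemma 3, we obtain

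$$U_S(c')-U_S(c)\le V_S(c')-V_S(c)+2\delta S+\sigma wS-\tfrac74\sigma wS+2d\Delta\sigma\le-\tfrac12\sigma wS .$$

These children contribute at most $b\,2^{-\sigma wS/2}$. Since $e\ge-K$, the total is at most $2^{e+\varepsilon}$ for large $S$. ∎

### 4.3 Step 3: Connecting the Scales

Let $p\in\mathbb Q^k$. A function $V$ is *$p$-equivariant* if $V(c+z)=V(c)+p\cdot z$ for all $c$ and $z$. Let $z(c)$ be the vector of the lowest positions of the colours, and put $\pi(c)=p\cdot z(c)$.

**Lemma 5.** *From the parameters, $K$ and $\varepsilon$, one can compute $L_0$ with the following property. Let $L\ge L_0$ and $|e|\le K$. Let $V$ be $K$-Lipschitz and $p$-equivariant, with $|V-\pi|\le K(1+\rho)$ and with defect at most $e$ on $\{\|c\|\le2L\}$.*

*(a) There is a semilinear family $(U_S)$ such that, for all $S\ge L_0$, we have $|U_S-V_S|\le\varepsilon S$ on $\{\rho\le2S\}$, and $U_S$ has defect at most $e+\varepsilon$ on $\{\rho\le S\}$.*

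*(b) There is a semilinear $p$-equivariant function $U$ with defect at most $e+\varepsilon$ everywhere, such that $U-\pi$ is bounded on $\{\rho\le L_0\}$ and*

$$\inf_RV_R(c)\le U(c)\le\sup_RV_R(c)+\varepsilon\rho(c)\qquad\text{whenever }\rho(c)\ge L_0 .$$

*Here $R$ ranges over $[\rho(c),L_0\rho(c)]$.*

*Proof.* Put $\sigma=\varepsilon/(8d\Delta)$, $N=\lceil18K/\sigma\rceil$ and $\delta=2^{-N-4}\sigma$.

*One certificate for each scale.* Let $\sigma'=\delta/(4\Delta)$. Apply Lemma 4 with $J=[-1,1]^k$ and tolerance $\sigma'/8$. This gives a family $U'_R$ for $R\ge L_1$, where we take $L_1$ to be an integer with $L_1\ge2d\Delta/\delta$. Put $L_0=\max(L_1,K/\delta)$. On $\{\rho\le2R\}$ define

$$E_R(c)=\inf\big\{U'_R(c-z)+p\cdot z+\sigma'\|c-z\|\ :\ \|c-z\|\le2R\big\}.$$

This family is semilinear and equivariant. Since $V_R$ is equivariant, each term is within $\sigma'R/8$ of $V_R(c)+\sigma'\|c-z\|$. Hence $|E_R-V_R|\le\delta R$.

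If $\rho(c)\le R$, some $z$ has $\|c-z\|\le R/2$, so all nearly optimal $z$ have $\|c-z\|\le R$. By gluing and (2), $E_R$ has defect at most $e+\delta$ on $\{\delta R\le\rho\le R\}$.

For the small scales, choose a semilinear equivariant $V^\flat$ within $\delta/2$ of $V$ on $\{\rho\le2L_1\}$. This is possible because that set is compact modulo translations. Now fix $S\in[L_0,\infty]$, and put

$$F_R=V^\flat\quad(0<R<L_1),\qquad F_R=E_{\min(R,S)}\quad(R\ge L_1).$$

Write $\tilde\rho=\rho(c)+2d\Delta$. The bound on $|V-\pi|$ and the inequality $L\ge K/\delta$ give

$$|F_R(c)-\pi(c)|\le K\tilde\rho+2\delta R\qquad\text{if }\rho(c)\le2\min(R,S).\tag{3}$$

Moreover,

$$F_R\text{ has defect at most }e+\delta\text{ at }c\qquad\text{if }\rho(c)\le\min(R,S)\text{ and }2\delta R\le\tilde\rho.\tag{4}$$

For $R<L_1$, this follows from the defect of $V$. For $R\ge L_1$, it follows from $\rho(c)\ge2\delta R-2d\Delta\ge\delta R$.

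*The moving average.* On $\{\rho\le2S\}$ define

$$H_s=\frac1N\sum_{j=1}^NF_{2^{j+1}s},\qquad U_S(c)=\inf_{s\ge\tilde\rho/4}\Big(H_s(c)+\sigma\max(s,\,2\tilde\rho-s)\Big).$$

Doubling $s$ exchanges only one term of the average. So for $s\ge\tilde\rho/4$, inequality (3) gives

$$|H_{2s}(c)-H_s(c)|\le\frac{2K\tilde\rho+2^{N+4}\delta s}{N}\le\frac{9Ks}{N}\le\frac{\sigma s}2 .$$

If $s<\tilde\rho/2$, doubling $s$ lowers the second summand in the infimum by $\sigma s$. If $s>2\tilde\rho$, halving $s$ lowers it by $\sigma s/2$. In both cases the gain exceeds the change in $H$. Hence **the infimum may be restricted to $\tilde\rho/2\le s\le2\tilde\rho$.** For such $s$, every index $R$ in the average satisfies

$$2\tilde\rho\le R\le2^{N+2}\tilde\rho.\tag{5}$$

*Defect.* Let $\rho(c)\le S$, and let $s$ lie in the restricted range. By (4), (5) and averaging, $H_s$ has defect at most $e+\delta$ at $c$. By (2), passing to a child at most doubles $\tilde\rho$, so $s$ remains admissible. The second summand grows by at most $4d\Delta\sigma$. By gluing, $U_S$ has defect at most $e+\varepsilon$ at $c$.

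*Proof of (a).* Let $S$ be finite and $\rho(c)\le2S$, so that $\tilde\rho\le3S$. In the restricted range, the second summand is at most $6\sigma S$. All terms of $H_s$ with $R\ge S$ equal $E_S$. There are at most $S/s$ other terms, and by (3) each differs from $E_S(c)$ by at most $4Ks+4\delta S$. Hence

$$|H_s(c)-E_S(c)|\le4KS/N+4\delta S\le\sigma S .$$

Thus $|U_S-V_S|\le8\sigma S\le\varepsilon S$. The construction is semilinear jointly in $c$ and $S$.

*Proof of (b).* Take $U=U_\infty$. By (3) and (5), $|U-\pi|\le(K+3)\tilde\rho$. If $\rho(c)\ge L_0$, every term of $H_s$ is $E_R$ for its own index $R$. Then $H_s(c)$ is within $\sigma\tilde\rho/4$ of the average of the values $V_R(c)$, while the second summand lies in $[\sigma\tilde\rho,2\sigma\tilde\rho]$. Since $\tilde\rho\le2\rho(c)$ and $2^{N+3}\le L_0$, the claim follows. ∎

### 4.4 Step 4: Proof of the Rescaling Theorem

**Step 4(a): Reduction to Strongly Connected Systems.** Draw an edge $q\to q'$ if some configuration of mode $q$ has a child of mode $q'$. It suffices to prove Theorem 2 when this graph is strongly connected.

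To see this, number the strongly connected components by ranks in $\{0,\dots,Q-1\}$ that decrease along edges between components. Put $\sigma=\varepsilon/(2Q)$. Restrict the system to each component by deleting the children outside it, and apply the strongly connected case with tolerance $\sigma/8$. Add $\sigma S$ times the rank to the resulting function.

Property (i) is immediate. By Lemma 3, a child that leaves its component satisfies $U_S(c')-U_S(c)\le-\sigma S/2$ for large $S$ and $L$. Such children contribute at most $b\,2^{-\sigma S/2}$, so (ii) follows as in Lemma 4.

Assume from now on that the graph is strongly connected. Let $[q,z]$ be the configuration of mode $q$ with all tokens of colour $a$ at $z_a$. For large $L$,

$$|V[q,z]-V[q',z]|\le C_1:=5QKdG\qquad\text{for all }q,q'\text{ and all }z\in LJ^{\varepsilon/2}.\tag{6}$$

Indeed, slide a move that witnesses an edge $q\to q'$ so that its lowest tokens are at $z$ and all its gaps are at most $G+1$. The defect bound and the Lipschitz property give $V[q',z]\le V[q,z]+5KdG$. Now sum along paths.

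**Step 4(b): Smoothing.** We use the new constants

$$\sigma=\frac{\varepsilon}{4\Delta},\quad\beta=\frac\varepsilon{8K},\quad\tau=\frac{\sigma}{128d^2},\quad h=\frac{\beta\tau}{7K},\quad w=\frac h{2d},\quad\delta=\frac{\sigma w}8=8d\tau h .$$

Let $W(c)$ be the average of $V(c+z)$ over $z\in[-\beta L,\beta L]^k$. Then $W$ is $K$-Lipschitz and $|W-V|\le\varepsilon L/8$. By averaging, $W$ has defect at most $e$ on $LJ^{\varepsilon/2}$.

Let $\nabla W(c)$ be the gradient of $z\mapsto W(c+z)$ at $0$. Each component is the difference between the averages of $V$ over two opposite faces of the cube, divided by $2\beta L$. It is therefore at most $K$ in absolute value, and it is $K/(\beta L)$-Lipschitz in $c$.

Fix a mode $q_0$ and a rational point $y\in J^w$. By (6), the components of $\nabla W[q,Ly]$ and $\nabla W[q_0,Ly]$ differ by at most $C_1/(\beta L)$. Choose $p\in\mathbb Q^k$ within $\tau/7$ of $\nabla W[q_0,Ly]$. For large $L$,

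$$\|\nabla W(c)-p\|_\infty\le\tau\qquad\text{whenever }\|c-Ly\|\le5hL.\tag{7}$$

**Step 4(c): A Certificate near $y$.** Put $W_0=W[q_0,Ly]$, and define the $p$-equivariant function

$$V'(c)=W(c-z(c)+Ly)-W_0+\pi(c)+\tau\rho(c).$$

With $K'=C_1+6dK$, it is $K'$-Lipschitz and satisfies $|V'-\pi|\le K'(1+\rho)$. If $\|c\|$ and $\|c-z(c)\|$ are at most $5hL$, integrating (7) along a segment gives

$$\big|V'(c)-\tau\rho(c)-W(c+Ly)+W_0\big|\le\tau\|z(c)\|_1.\tag{8}$$

We claim that $V'$ has defect at most $e+3d\Delta\tau$ on $\{\|c\|\le2hL\}$. By equivariance, we may translate $c$ so that $z(c)=0$. Then $\|c\|\le4hL$, and $c+Ly\in LJ^{\varepsilon/2}$.

In a child $c'$, the highest token of a colour rises by at most $\Delta$, and the lowest falls by at most $\Delta$. A large rise of the lowest token thus forces a corresponding loss of diameter:

$$\|z(c')\|_1\le\rho(c)-\rho(c')+3d\Delta .$$

For large $L$, inequality (8) applies to both $c$ and $c'$. It yields

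$$V'(c')-V'(c)\le W(c'+Ly)-W(c+Ly)+3d\Delta\tau,$$

which proves the claim.

Apply Lemma 5(a) to $V'$ at scale $hL$, with constant $K'$ and tolerance $\tau$, and call the result $U'$. Choose a rational $a_y$ within $\tau h$ of $W_0/L$, and put

$$U^y_S(c)=U'_{hS}(c-Sy)+a_yS .$$

For large $S$, this function has two properties.

- If $\|c-Sy\|\le2wS$, then $\rho(c)\le2hS$ and $\|z(c-Sy)\|_1\le hS$. By (8), $|U_S^y(c)-W_S(c)|\le5\tau hS\le\delta S$.
- If $\|c-Sy\|\le wS$, then $\rho(c)\le hS$. So $U^y_S$ has defect at most $e+3d\Delta\tau+\tau\le e+\varepsilon/2$ at $c$.

**Step 4(d): Gluing.** Apply Lemma 4 to $W$ with tolerance $\delta$, and call the result $U_S^{\rm out}$. Choose a finite set $Y\subseteq J^w$ of rational points such that every point of $J$ is within $w/16$ of $Y$. Define

$$U_S(c)=\min\Big\{U^{\rm out}_S(c),\ \min_{y\in Y,\ \|c-Sy\|\le2wS}\Big(U^y_S(c)+\sigma\big(\|c-Sy\|-\tfrac12wS\big)\Big)\Big\}.$$

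On $\{\|c\|\le2S\}$, this function is within $(\delta+\sigma w/2)S$ of $W_S$. Since $|W_S-V_S|\le\varepsilon S/8$, property (i) holds.

For (ii), let $c\in SJ$. Suppose first that some $y$ attains the minimum. Comparison with $U_S^{\rm out}(c)$ gives $\|c-Sy\|\le3wS/4$. So $y$ is admissible at all children, and gluing gives defect at most $e+\varepsilon/2+\sigma\Delta\le e+\varepsilon$.

Otherwise $U_S^{\rm out}$ attains the minimum. We claim that $\rho(c)\ge\delta S$. If not, some $y$ has $\|c-Sy\|\le3wS/16$, and its term is at most

$$W_S(c)+\delta S-\tfrac5{16}\sigma wS<W_S(c)-\delta S\le U_S^{\rm out}(c),$$

a contradiction. Hence Lemma 4 and gluing give defect at most $e+\delta$ at $c$.

This completes the induction. Theorem 2 and Lemmas 4 and 5 hold for all $k$. ∎

### 4.5 Step 5: Proof of the Main Theorem

**Step 5(a): A Lipschitz Certificate.** Let $t_-$ and $t_+$ be the smallest and largest entries of $t$. For $\ell\ge0$, put $c_\ell=(f,0,\ell t)$ and $\zeta(\ell)=\log Z_0(c_\ell)$. By Lemma 1(a), there is a computable $D_2\ge1$ such that $Z_1(c)\le2^{D_2(1+|c|_+)}$ for all $c$. Below, $C$ denotes constants computable from the program, $D$ and $t$ alone.

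Fix a rational $\kappa\in(0,1]$ and an integer $K\ge2D_2t_+/(\kappa t_-)$. Define

$$V(c)=\log\Big(K\ln2\int_{-\infty}^{\infty}Z_\kappa(c+s)\,2^{-Ks}\,ds\Big).$$

The function $s\mapsto Z_\kappa(c+s)$ is non-decreasing. It is zero for $s<-u_0$ and at least $1$ for $s\ge-u_0$. The integral converges because $K\ge2D_2$. Thus $V$ is non-decreasing, and

$$V(c+s)=V(c)+Ks,\qquad V(c)\ge Ku_0.\tag{9}$$

Monotonicity and the first identity imply that $V$ is $K$-Lipschitz.

Every exact move satisfies $2^\kappa\sum_jZ_\kappa(c_j)\le Z_\kappa(c)$, and so does each of its translates. Hence $\sum_j2^{V(c_j)}\le2^{V(c)-\kappa}$. Take the token system of Lemma 2 with $\eta=\kappa/(2K)$. By Lemma 2(b) and (9), $V$ has defect at most $-\kappa/2$ everywhere in this system.

We claim that

$$V(c_\ell)\le\zeta((1+\kappa)\ell)+C(\kappa\ell+1).\tag{10}$$

Replacing every marker $u_0$ by $\min(u_0,0)$ preserves exact moves and activity. So for $0\le s\le\kappa t_-\ell$, Lemma 1(a) gives

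$$Z_\kappa(c_\ell+s)\le Z_\kappa(c_{(1+\kappa)\ell})\le2^{\zeta((1+\kappa)\ell)+\kappa D_1(1+2t_+\ell)} .$$

The range $s>\kappa t_-\ell$ contributes at most $2\cdot2^{D_2(1+t_+\ell)-K\kappa t_-\ell/2}\le2^{D_2+1}$ to $2^{V(c_\ell)}$. This proves (10).

**Step 5(b): Existence.** Put $\Lambda=t_++\Delta D_1(1+t_+)$. Apply Theorem 2 with $J=[-1,1]$, tolerance $\kappa/(2\Lambda)$, $L=\Lambda\ell$ and $S=\Lambda\ell'$, where $\ell,\ell'\ge\max(1,L_0)$. On $\{\|c\|\le S\}$, the function $U_S$ has defect at most $0$ and is within $\kappa\ell'/2$ of $V_S$.

Take a tree of exact moves with root $c_{\ell'}$. Apply Lemma 2(a) from the root downwards, using that a move remains exact when its source is increased. This gives a tree of moves of the token system with the same shape and root, which dominates the given tree at every node.

Consider the nodes that were active in the given tree. They are closed under taking ancestors, and they have depth at most $D_1(1+t_+\ell')$. By locality, their new configurations satisfy $\|c\|\le S$. By (9), they also satisfy $U_S\ge-\kappa\ell'/2$. At each depth, the sum of $2^{U_S}$ over these nodes is at most $2^{U_S(c_{\ell'})}$. Since $V_S(c_{\ell'})=(\ell'/\ell)V(c_\ell)$, we conclude that

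$$\zeta(\ell')\le\frac{\ell'}{\ell}V(c_\ell)+\kappa\ell'+\log\big(1+D_1(1+t_+\ell')\big).$$

Combine this with (10) and with $0\le\zeta(\ell)\le D_2(1+t_+\ell)$, and write $\ell''=(1+\kappa)\ell$. We obtain a computable $\ell_0$ such that

$$\frac{\zeta(\ell')}{\ell'}\le\frac{\zeta(\ell'')}{\ell''}+C\kappa\qquad\text{for all }\ell',\ell''\ge\ell_0 .$$

No order between $\ell'$ and $\ell''$ is assumed, and $\kappa$ is arbitrary. Hence $\zeta(\ell)/\ell$ converges to some $\alpha$, at a rate computable from the program, $D$ and $t$.

For $\ell=\log n$ above a computable threshold, Lemma 1(b) gives

$$\zeta(\ell-C\log\ell)\le\log T_f(n^t)\le\zeta(\ell+C).$$

So $\log T_f(n^t)/\log n$ also converges to $\alpha$, at a rate computable from the same data. This proves part 1.

**Step 5(c): Completeness.** By (10) and Step 5(b), there is a constant $M\ge1$, depending on $\kappa$, such that

$$V(c_\ell)\le(\alpha+C\kappa)\ell+M\qquad\text{for all }\ell\ge0 .$$

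The function $V$ is equivariant with $p=K$. There are finitely many modes, so $V$ satisfies the hypotheses of Lemma 5 for some constant $K'\ge K$ and *every* scale $L$. Apply Lemma 5(b) with tolerance $\kappa/4$ and $L\ge ML_0/\kappa$.

The resulting semilinear function $U$ has defect at most $-\kappa/4$ everywhere. By (9) and Lemma 5(b), $U(c)-Ku_0$ is bounded below. For large $\ell$ and $R\le L_0\rho(c_\ell)=L_0t_+\ell$, we have

$$V_R(c_\ell)\le(\alpha+C\kappa)\ell+MR/L\le(\alpha+C\kappa+t_+\kappa)\ell .$$

After enlarging $C$, it follows that $U(c_\ell)\le(\alpha+C\kappa)\ell$ for large $\ell$.

Now put $\bar U(c)=\inf_{c'\ge c}U(c')$, where $c'$ has the same mode as $c$. The function $\bar U(c)-Ku_0$ is still bounded below. Moreover, $\bar U$ is semilinear, non-decreasing and equivariant, and hence continuous.

Let $c\to(c_j)_j$ be an exact move, and let $c'\ge c$. Then $c'\to(c_j)_j$ is exact too, so Lemma 2(a) gives $\sum_j2^{\bar U(c_j)}\le2^{U(c')-\kappa/4}$. Taking the infimum over $c'$ yields

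$$\sum_j2^{\bar U(c_j)}\le2^{\bar U(c)-\kappa/4}.\tag{11}$$

Define $\mu_g(x)=2^{a+\bar U(g,0,\log x)}$, where the integer $a$ is so large that $(1-2^{-\kappa/4})\mu_g(x)\ge1$ for all $g$ and all $x\ge1$. Every real solution $x,y\ge1$ of a rule gives an exact move with all markers equal to $0$. By (11), $\mu$ is a strict measure function.

A continuous piecewise-affine function on $\mathbb R^{d_g}$ with finitely many pieces is a maximum of minima of its affine pieces [13]. The full-dimensional pieces of $\bar U(g,0,\cdot)$ have rational coefficients, and their slopes are non-negative by monotonicity. So $\mu$ has the form (1), and $\deg_t\mu_f\le\alpha+C\kappa$. Choosing $\kappa$ small proves part 2.

**Step 5(d): The Algorithm.** The algorithm has three stages.

1. Enumerate families of the form (1) and integers $M$ until a strict measure function is found. This terminates by part 2. Along a chain of calls, this function drops by a factor $1+1/M$ at each call and stays at least $1$. This yields a value of $D$.
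2. Use Step 5(b) to compute $n_0\ge2$ such that $|\log T_f(n^t)/\log n-\alpha|\le\varepsilon/8$ for all $n\ge n_0$. Evaluate $T_f(n_0^t)$ by exhaustive search, which is finite because the depth and the arguments are bounded. This gives a rational $\tilde\alpha$ within $\varepsilon/4$ of $\alpha$.
3. Enumerate again until a measure function with $r=\deg_t\mu_f\le\tilde\alpha+\varepsilon/2$ is found. This terminates by part 2.

Since $r-\varepsilon\le\alpha-\varepsilon/4$, the lower bound in part 3 holds for all $n\ge n_0$. This proves Theorem 1. ∎

## 5 Impossibility Results

In this section, $T(n)$ is the worst-case cost of the initial function when all its parameters equal $n$.

**Theorem 3.**

1. *Some monotone divide-and-conquer program has $T(n)=n\cdot2^{-\Theta(\sqrt{\log n})}$. In particular, it has no bound $\Theta(n^r\log^kn)$ with real $r$ and $k$.*
2. *For monotone divide-and-conquer programs, it is undecidable whether $T(n)=\mathcal O(n)$, and it is undecidable whether $\alpha\le1$.*
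3. *If constraints may have coefficients of either sign, no algorithm distinguishes divide-and-conquer programs with $T(n)=\mathcal O(\log n)$ from those with $T(n)=\Theta(n)$.*

*Proof.* In parts 1 and 2, local costs are zero, and all calls in a rule obey separate copies of the same constraints. By monotonicity, it suffices to take $n=2^\ell$ and maximal arguments. If every rule has $m\geq 2$ calls, then $T(n)=\Theta(m^H)$, where $H$ is the length of the longest executable sequence of rules.

*Part 1.* The function $f(u,x,y)$ has two rules, each with two calls $f(u',x',y')$:

- Rule 1 requires $2u'\le u$, $2x'\le x$, $4x'\le y$ and $4y'\le y$.
- Rule 2 requires $2u'\le u$, $4x'\le x$ and $2y'\le u$.

After $i$ steps, write $u=2^{\ell-i}$, $x=2^{-a}u$ and $y=2^{-b}u$. Rule 1 maps $(a,b)$ to $(\max(a,b+1),b+1)$, and Rule 2 maps it to $(a+1,0)$. A sequence is executable exactly when $i+a\le\ell$ at its end.

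The value $a$ is at least the number of uses of Rule 2, and at least the length of every block of consecutive uses of Rule 1. Hence $a\ge\sqrt i-1$. Blocks of length $\lceil\sqrt i\,\rceil$ achieve $a=\mathcal O(\sqrt i)$. So $H=\ell-\Theta(\sqrt\ell)$.

*Part 2.* Consider a finite set of $d\times d$ matrices over $\{-\infty,-1,0,1\}$. For a non-empty word $w$ over this set, let $\|w\|$ be the largest entry of its max-plus product. It is undecidable whether $\|w\|\ge0$ for all $w$ [8, Theorem 2 and Lemma 3 of the arXiv version].

Give $f(z,u,x_1,\dots,x_d)$ one rule for each matrix $M$. The rule has four calls, each subject to

$$2z'\le z,\qquad u'\le u,\qquad x_j'\le u,\qquad 2^{M_{ij}+2}x_j'\le x_i\ \text{ whenever }M_{ij}\ne-\infty .$$

A word $w$ is executable exactly when $|w|\le\ell$ and $\|w'\|+2|w'|\le\ell$ for all non-empty factors $w'$ of $w$.

If $\|w\|\ge0$ for all $w$, then $H\le\ell/2$ and $T(n)=\mathcal O(n)$. Otherwise, take $w$ with $\|w\|\le-1$. Every factor $w'$ of a power of $w$ then satisfies $\|w'\|\le-|w'|/|w|+\mathcal O(1)$. So $H\ge\ell/(2-1/|w|)-\mathcal O(1)$, and $\alpha>1$.

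*Part 3.* We use the standard simulation of a two-counter machine, with one function per instruction. A counter value $i$ is stored as $2^i$. The constraints $x'=2x$, $2x'=x$ and $x=1$ implement increment, decrement and the zero test. An initial rule sets both counters to zero. A third parameter is halved at every call, so the depth is logarithmic. A fourth keeps the value $n$ and is the local cost of the halting instruction. Then $T(n)=\Theta(n)$ if the machine halts, and $T(n)=\mathcal O(\log n)$ otherwise. ∎

## 6 Related Work

Automatic upper bounds for recursive programs can be obtained from cost relations [2], from measure functions [5], and from ranking functions for function calls [11]. These methods accept more general programs than ours, but do not guarantee a nearly optimal exponent. The tight bounds of [4, 7] concern programs without branching recursion. We compare our result with the three closest lines of work.

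**Comparison with [5].** Measure functions, and the idea of searching over a rational exponent, come from [5]. The completeness theorem there says that the worst-case time is itself a measure function, which gives no finite description of one. Theorem 1 gives completeness of an explicit, checkable family, up to $n^\varepsilon$ and for monotone divide-and-conquer programs. In return, we give up linear programming and do not determine logarithmic factors.

**Comparison with [9].** Eppstein considers $F(x)=\max_i\sum_jF(x-\delta_{ij})$ along a ray. He shows that a linear weight function is tight up to a polynomial factor. After exponentiating the variables, and apart from the base case, this is the setting in which a single function multiplies each parameter by a constant. There one monomial suffices. Our rules also mix parameters and allow splits chosen by the adversary, so the available steps depend on the relative magnitudes of the parameters.

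**Comparison with [6, 8, 12].** Colcombet and Daviaud [6] approximate ratios for distance automata. From this, Daviaud, Guillon and Merlet [8] deduce that the tropical joint spectral radius is approximable. They also prove the undecidability result used in Theorem 3. Morris [12] proves that the pressure of a finite set of matrices is computable. These results optimize over a single product, or sum over all products. Our programs interleave demonic choice with branching, and combine minima with sums of sizes.

Several devices in our proof have classical counterparts. The discounted certificate in Step 5(a) follows the construction of nearly extremal norms [12, 14]. Induction over groups of far-apart coordinates resembles the method of induced chains for random walks in an orthant [10]. Smoothing along strata is standard for convex Hamilton–Jacobi equations [3]. The moving average in Step 3 is a discrete form of the logarithmic cutoff used in analysis.

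## 7 Conclusion

For monotone divide-and-conquer programs, the worst-case exponent exists and can be computed to any precision. It is the infimum of the degrees of monomial measure functions, and its exact comparison with $1$ is undecidable. Two directions remain open. One is to determine the complexity of approximating the exponent. The other is to find how far the logarithmic bound on the recursion depth can be relaxed.

## References

1. M. Akra, L. Bazzi. On the solution of linear recurrence equations. *Comput. Optim. Appl.* 10, 1998.
2. E. Albert, P. Arenas, S. Genaim, G. Puebla. Automatic inference of upper bounds for recurrence relations in cost analysis. SAS 2008.
3. G. Barles, E. Chasseigne. *On Modern Approaches of Hamilton-Jacobi Equations and Control Problems with Discontinuities.* Birkhäuser, 2024.
4. A. M. Ben-Amram, G. Hamilton. Tight polynomial worst-case bounds for loop programs. *Log. Methods Comput. Sci.* 16(2), 2020.
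5. K. Chatterjee, H. Fu, A. K. Goharshady. Non-polynomial worst-case analysis of recursive programs. CAV 2017. arXiv:1705.00317.
6. T. Colcombet, L. Daviaud. Approximate comparison of distance automata. STACS 2013.
7. T. Colcombet, L. Daviaud, F. Zuleger. Size-change abstraction and max-plus automata. MFCS 2014.
8. L. Daviaud, P. Guillon, G. Merlet. Comparison of max-plus automata and joint spectral radius of tropical matrices. MFCS 2017. arXiv:1612.02647.
9. D. Eppstein. Quasiconvex analysis of multivariate recurrence equations for backtracking algorithms. *ACM Trans. Algorithms* 2(4), 2006.
10. G. Fayolle, V. A. Malyshev, M. V. Menshikov. *Topics in the Constructive Theory of Countable Markov Chains.* Cambridge University Press, 1995.
11. N. Lommen, J. Giesl. Modular automatic complexity analysis of recursive integer programs. arXiv:2512.18851.
12. I. D. Morris. An inequality for the matrix pressure function and applications. *Adv. Math.* 302, 2016.
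13. S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge Algebra Geom.* 43, 2002.
14. G.-C. Rota, G. Strang. A note on the joint spectral radius. *Indag. Math.* 22, 1960.
15. A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.

## Appendix A: Omitted Details for Step 1

### A.1 Removing Local Costs

For each degree $j\ge1$ that occurs in a local cost, introduce a function $\mathsf{loop}_j(z_1,\dots,z_j)$. For each $l$, it has a rule with two calls, in which the $l$-th argument is at most $z_l/2$ and no other argument increases. Its worst-case cost is

$$2^{1+\sum_l\lfloor\log z_l\rfloor}-1=\Theta(z_1\cdots z_j).$$

Write each local cost as a constant plus a sum of monomials $x_{i_1}\cdots x_{i_j}$, with repetitions. Delete the constant, and replace each monomial by a call $\mathsf{loop}_j(z)$ with $z_l\le x_{i_l}$.

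This changes worst-case costs by at most a computable constant factor. A call increases the largest parameter by at most a constant factor, so all parameters stay polynomial in the input. The new program is therefore again a divide-and-conquer program, with a depth constant computable from $D$.

By induction, every measure function of the new program satisfies $\mu_{\mathsf{loop}_j}(z)\ge2^{-j}z_1\cdots z_j$. Multiplying it by a sufficiently large power of $2$ thus gives a measure function of the original program. This preserves strictness, the form (1) and the degree.

### A.2 Proof of Lemma 1

A call tree of $f(\lfloor x\rfloor)$, with all markers set to $0$ and the root increased to $c$, is a tree of exact moves in which every node is active. This gives the first inequality of (b).

Now take any finite tree of exact moves with root $c$. Call a node *good* if it and all its ancestors have all parameters other than the marker at least $1$. Every active node is the root or a child of a good node. If the root is not good, (a) is trivial and (b) does not apply. Otherwise, let $H$ be the largest depth of a good node, and keep only the good nodes and their children.

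Choose $E\geq 1$ with $A\mathbf 1+v\le E\,B\mathbf 1$ for all original rules. This is possible because $B$ has no zero row. Put $\lambda_i=1+E(H+1-i)$. Discard the markers, and replace the parameter vector $x$ of each node at depth $i$ by $\lceil\lambda_ix\rceil$. At a good node we have $x\ge1$ and $Ay\le Bx$, so

$$A\lceil\lambda_{i+1}y\rceil+v\le\lambda_{i+1}Bx+A\mathbf 1+v\le(\lambda_{i+1}+E)Bx\le B\lceil\lambda_ix\rceil .$$

We have obtained an integer call tree that contains all active nodes. By Definition 2,

$$H\le D\big(2+\log(1+E(H+1))+|c|_+\big).$$

Hence both $H+1$ and $\lambda_0$ are at most $D_1(1+|c|_+)$ for a computable $D_1$. This proves (a) and the second inequality of (b). ∎

### A.3 Proof of Lemma 2

Write each modified rule, including its marker constraints, as $Ay\le Bx$. Again $A$ has no zero column and $B$ has no zero row. Choose $E\ge1$ so that every row sum of these matrices is at most $E$ times every non-zero entry. Put

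$$\gamma=\eta/8,\qquad\Delta=\lceil\log((E+1)/\gamma)\rceil,\qquad G=2\Delta+1 .$$

The modes are the function names, and the tokens are the coordinates $u_i$. A *seed* is a positive solution of $Ay\le(1+\gamma)Bx$ that satisfies locality in logarithmic coordinates. The moves are all slidings of seeds. Sliding preserves locality, and a composition of slidings is a sliding. So this is a token system.

*(a)* For a row $l$, let $x^{(l)}=\max\{x_j:B_{lj}>0\}$. Put $\bar y_i=\min\{x^{(l)}:A_{li}>0\}$, which is one of the entries of $x$. Then $A\bar y\le E\,Bx$, and every exact solution satisfies $y\le E\bar y$. Therefore $y'=y+(\gamma/E)\bar y$ satisfies

$$Ay'\le(1+\gamma)Bx,\qquad(\gamma/E)\,\bar y\le y'\le(E+1)\,\bar y .$$

So $y'$ is a seed that dominates $y$.

*(b)* Fix a seed and a row $l$. Call the cluster of $x^{(l)}$ the *leading cluster*. Every argument in this row is at most $2Ex^{(l)}\le2^\Delta x^{(l)}$. Since $G>2\Delta$, it is attached to the leading cluster or to a lower one.

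Let $X$ and $Y$ be the contributions of the leading cluster to $(Bx)_l$ and $(Ay)_l$ respectively. Both before and after any sliding, the lower clusters contribute at most $E\,2^{\Delta-G}X\le\gamma X$ to either side. In the seed, this gives $Y\le(1+\gamma)^2X$. Sliding does not change the ratio $Y/X$. So after sliding,

$$(Ay)_l\le\big((1+\gamma)^2+\gamma\big)X\le(1+4\gamma)(Bx)_l\le2^\eta(Bx)_l .$$

Lowering all logarithmic coordinates of the children by $\eta$ therefore gives an exact move. ∎
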